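# The Inexact Exponential Method at Solutions with Zero Components: Iterated Logarithms, Iterated Towers and Stalling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact exponential method solves a locally Lipschitz system $F(x)=0$ in $R^n$ by multiplicative updates with backtracking. We determine its worst-case behavior, in exact arithmetic, at a regular solution with $m$ zero components. We consider runs that have small forcing terms and stay near the solution. The answer depends on $\kappa=\min\{m,n-1\}$. For $\kappa=0$, convergence is at least linear. For $\kappa=1$, every such run converges, but the worst-case error after $k$ steps is $\exp(-\Theta(\log^*k))$, where $\log^*$ is the iterated logarithm. For $\kappa\ge2$, a run can converge arbitrarily slowly or to a non-solution. Exact Newton directions do not remove the difficulty. The method can still stall on a polynomial system in five unknowns. On a piecewise quadratic system in $s+2$ unknowns, its iteration count can be an $s$-fold composition of the tower function, for which we prove a matching upper bound.

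**Keywords:** nonsmooth equation; exponential method; backtracking; boundary solution; worst-case complexity

## 1. Introduction

We study the equation
$$F(x)=0,\tag{1}$$
where $F=(f_1,\dots,f_n)^T:R^n\to R^n$ is locally Lipschitz, near a solution $x^*$ at which the generalized Newton method converges superlinearly.

Chen and Li [1] proposed an exponential variant of Newton's method for scalar equations. Śmietański extended it to nonsmooth systems in [2]. In [3], he added inexact directions and a backtracking test of the Eisenstat–Walker type [4]. Given an approximate Newton direction $h$ at $x$, this method searches along the curve
$$x_i(\alpha)=x_i\exp(\alpha h_i/x_i),\qquad i=1,\dots,n.\tag{2}$$
Theorems 1 and 2 of [3] assert global and superlinear convergence without restricting the components of $x^*$. Some restriction is needed, since for $F(x)=x$ an exact unit step only divides $x$ by $e$.

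Zero components are common in applications, especially in complementarity problems. Two test problems in [3] have them: one has the solution $(0,0)$, and the reported Walrasian equilibrium has four zeros among 14 components. We therefore ask: *does the method converge locally to such a solution, and how slow can it be?* The scalar example suggests linear convergence, but this is far from the truth.

The related convergence theory does not cover this case. Burachik, Caldwell and Kaya [5] analyzed Newton's method after a change of variables that is regular at the solution, which excludes the logarithm at zero. Bortoloti et al. [6] analyzed backtracking along geodesics, of which (2) is an instance, for solutions inside the manifold.

Boundary effects are known for other algorithms. Wächter and Biegler [7] showed that interior-point methods can jam when their directions point out of the orthant. Chen, Li and So [8] showed that Bregman methods can be trapped near non-stationary boundary points for any prescribed finite time. Li et al. [9] proved exponential lower bounds for softmax policy gradient through a cascade of delays. We borrow the cascade idea, and also the practice of fitting a function to prescribed iterates, as in Mascarenhas [10]. We know of no earlier worst-case analysis of the exponential method at a boundary solution.

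Our aim is to give one. Let $m$ be the number of zero components of a regular solution, and let $\kappa=\min\{m,n-1\}$. Table 1 describes the runs that have small forcing terms and stay near the solution. Its lower bounds use suitably chosen inexact directions and hold already for $F(x)=x-x^*$.

**Table 1.** Worst-case local behavior.

| Case | Error after $k$ iterations | Theorems |
|---|---|---|
| $\kappa=0$ | $O(q^k)$ with $q<1$ | 1 |
| $\kappa=1$ | $\exp(-\Theta(\log^*k))$ | 1, 3 |
| $\kappa\ge2$ | may tend to zero arbitrarily slowly, or not at all | 4 |

We also identify the cause of the delays. Each change in the sign pattern of the Newton point $x+h$ costs at most one application of the tower function (Theorem 2). This cost is attained with exact directions (Theorem 6). With infinitely many changes, exact directions can lead to a non-solution of a polynomial system, although the Newton points converge to the solution (Theorem 5). The ordinary Newton method solves both of these systems in two steps.

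Section 2 fixes the notation. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the worst cases, and Section 5 concludes.

## 2. Preliminaries

The norm is Euclidean, vector inequalities are componentwise, and $N(x,r)$ is the closed ball of radius $r$ around $x$. All arithmetic is exact. The B-differential $\partial_BF(x)$ consists of the limits of Jacobians $JF(y)$ as $y\to x$ through points of differentiability. Its convex hull is Clarke's generalized Jacobian $\partial F(x)$. The function $F$ is BD-regular at $x$ if every matrix in $\partial_BF(x)$ is nonsingular.

**Lemma 1** (Clarke [11], Proposition 2.6.5). *The vector $F(z)-F(x)$ belongs to the convex hull of the vectors $W(z-x)$, where $W\in\partial F(y)$ and $y$ lies on the segment $[x,z]$.*

**Lemma 2** (Qi [12], Lemma 2.6). *If $F$ is BD-regular at $x^*$, then the matrices in $\partial_BF(y)$ have uniformly bounded inverses for $y$ near $x^*$.*

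We call a solution $x^*$ *regular* if $F$ is BD-regular at $x^*$ and
$$\sup_{V\in\partial_BF(y)}\|F(y)-V(y-x^*)\|=o(\|y-x^*\|)\quad\text{as }y\to x^*.\tag{3}$$
These are the hypotheses on $F$ in Theorem 2 of [3]. Condition (3) holds for semismooth functions, including piecewise smooth ones. By convexity, it extends to $V\in\partial F(y)$.

The *tower function* is defined by $T(0)=1$ and $T(j+1)=e^{T(j)}$. For real $t\ge0$, put $T(t)=T(\lfloor t\rfloor)$. Note that $T(j)\ge j+1$ for integers $j\ge0$. We write $T^{[s]}$ for the $s$-fold composition of $T$, with $T^{[0]}(t)=t$. Thus $T^{[2]}(j)$ is a tower whose height is itself a tower. The *iterated logarithm* is
$$\log^*t=\min\{j\in\{0,1,\dots\}:T(j)\ge t\}.$$
Finally, $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all large $k$.

## 3. The Algorithm and Its Properties at the Boundary

We recall the method of [3], with parameters $\theta\in(0,1)$ and $0<\tau_1\le\tau_2<1$.

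**Algorithm 1: Inexact exponential method.** Given $x=x^{(k)}$ with nonzero components and $F(x)\ne0$:

*Step 1.* Choose $\eta_k\in[0,1)$, $V\in\partial_BF(x)$ and $h=h^{(k)}$ with
$$\|Vh+F(x)\|\le\eta_k\|F(x)\|.\tag{4}$$

*Step 2.* Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ until the point (2) satisfies
$$\|F(x(\alpha))\|\le[1-\alpha\theta(1-\eta_k)]\|F(x)\|.\tag{5}$$
Put $\alpha_k=\alpha$ and $x^{(k+1)}=x(\alpha_k)$.

A *run* is a sequence generated in this way. A direction is *exact* if $Vh=-F(x)$. Backtracking *with ratio* $\tau\in[\tau_1,\tau_2]$ always replaces $\alpha$ by $\tau\alpha$. A superscript $+$ marks the value of a quantity after one step.

The update preserves signs. After reflecting coordinates, we may therefore assume that $x^{(0)}>0$ and consider only solutions $x^*\ge0$. Put
$$Z=\{i:x_i^*=0\},\qquad m=|Z|,\qquad\kappa=\min\{m,n-1\}.$$

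The next lemma shows that a very short step occurs only when a component that vanishes at $x^*$ grows.

**Lemma 3.** *Let $x^*\ge0$ be regular. There are $\rho\in(0,1/4]$, $\bar\eta,a\in(0,1)$ and $C_0>0$ with the following property. Suppose that $x>0$, $0<r=\|x-x^*\|\le\rho$, and $h$ satisfies (4) with $\eta_k\le\bar\eta$. Then:*

*(i) $r/C_0\le\|F(x)\|\le C_0r$ and $\|x+h-x^*\|\le r/20$.*

*(ii) Step 2 terminates, and either $\alpha_k\ge a$ or $\alpha_kh_i>x_i$ for some $i\in Z$.*

**Proof of Lemma 3.** On a fixed open ball around $x^*$, let $L$ be a Lipschitz constant of $F$ and let $\beta$ be the bound from Lemma 2. The constants in $O(\cdot)$ below depend only on $L,\beta,n,\tau_1$.

Take a small $\omega>0$ and put $\bar\eta=\omega$. Choose $\rho\le1/4$ so that $N(x^*,\rho)$ lies in that ball, $3\rho\le x_i^*$ for $i\notin Z$, and
$$\|F(y)-W(y-x^*)\|\le\omega\|y-x^*\|\quad\text{for }y\in N(x^*,\rho),\ W\in\partial F(y).$$
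Write $\Delta=x-x^*$ and $d=\Delta+h$. Then
$$r\le\beta\|V\Delta\|\le\beta\|F(x)\|+\beta\omega r$$
and
$$\|d\|\le\beta\big(\|Vh+F(x)\|+\|V\Delta-F(x)\|\big)\le\beta(L+1)\omega r.\tag{6}$$
This proves (i) for small $\omega$.

We claim that (5) holds whenever
$$0<\alpha\le\omega\quad\text{and}\quad\alpha h_i\le x_i/\tau_1\ \text{ for all }i\in Z.\tag{7}$$
For $y=x-t\Delta$ with $0\le t\le\alpha$, and for $W\in\partial F(y)$, we have
$$W\Delta-F(x)=[W(y-x^*)-F(y)]+[F(y)-F(x)]+tW\Delta=O(\omega r).$$
Lemma 1 therefore gives
$$F(x-\alpha\Delta)=(1-\alpha)F(x)+O(\omega\alpha r).\tag{8}$$

Next, put $g(t)=e^t-1-t\ge0$ and $t_i=\alpha h_i/x_i$, so that
$$x_i(\alpha)=x_i-\alpha\Delta_i+\alpha d_i+x_ig(t_i).$$
If $i\notin Z$, then $|h_i|\le2r\le x_i$, and so $x_ig(t_i)\le x_it_i^2\le2\alpha^2r$. If $i\in Z$, then $t_i=-\alpha+\alpha d_i/x_i\le1/\tau_1$. Since $|g'|\le e^{1/\tau_1}$ on $(-\infty,1/\tau_1]$, we obtain
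$$x_ig(t_i)\le x_ig(-\alpha)+e^{1/\tau_1}\alpha|d_i|=O(\omega\alpha r).$$
Thus $x(\alpha)=x-\alpha\Delta+O(\omega\alpha r)$, and this point lies in $N(x^*,\rho)$ for small $\omega$. By (8) and $r\le2\beta\|F(x)\|$,
$$\|F(x(\alpha))\|\le(1-\alpha+O(\omega\alpha))\|F(x)\|\le(1-\alpha\theta)\|F(x)\|$$
once $\omega$ is small enough. This proves the claim, and hence Step 2 terminates.

Put $a=\tau_1\omega$. If $\alpha_k<a$, the last rejected trial satisfied $\alpha\le\alpha_k/\tau_1<\omega$. It must have violated the second condition in (7) for some $i\in Z$. Hence $\alpha_kh_i\ge\tau_1\alpha h_i>x_i$. ∎

A positive run is called *local* if $\eta_k\le\bar\eta$ and $x^{(k)}\in N(x^*,\rho)$ for all $k$. A step is *long* if $\alpha_k\ge a$, and *short* otherwise.

**Remark 1.** Suppose that $\|F\|$ is bounded away from zero on the positive orthant outside $N(x^*,\rho)$. Since the residual decreases, every positive run with $\eta_k\le\bar\eta$ that starts close enough to $x^*$ is then local. This applies when $F$ is a homeomorphism of $R^n$, as in all examples of Section 4. Without such a condition, a trial point could land near another solution.

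For $m\ge1$, we measure closeness to the boundary by
$$\mu_k=\max_{i\in Z}1/x_i^{(k)}.$$
Along a local run, $\mu_k\ge4$ and $\|h^{(k)}\|\le1/2$. Consequently,
$$\mu_{k+1}\le\mu_ke^{\mu_k/2}\le e^{\mu_k}.\tag{9}$$

**Theorem 1.** *Consider a local run at a regular solution $x^*$, and let $q=1-a\theta(1-\bar\eta)$.*

*(i) If $\kappa=0$, then $\|F(x^{(k)})\|\le q^k\|F(x^{(0)})\|$.*

*(ii) If $\kappa=1$, then $\|F(x^{(k)})\|\le q^{\log^*k-\log^*\mu_0-1}\|F(x^{(0)})\|$.*

*In both cases, the run converges to $x^*$.*

**Proof of Theorem 1.** Every long step multiplies the residual by at most $q$. In a short step, Lemma 3 gives an index $i\in Z$ with $x_i^+>ex_i$ and $2x_i<x_i+h_i\le r/20$. Hence $x_i<r/40$. This is impossible if $m=0$ or $n=1$, which proves (i).

Let $\kappa=1$, so that $m=1$ or $m=n=2$. We claim that a short step gives $\mu_{k+1}\le\mu_k/e$. This is immediate for $m=1$. For $m=n=2$, the other component satisfies $x_j\ge r/2$, and so $h_j/x_j\ge-1.1$. Therefore
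$$x_j^+\ge e^{-1.1}r/2>er/40>ex_i.$$
Since $x_i$ is the smaller component, the claim follows.

Put $l=\log^*\mu_0$. By (9) and the claim, $\mu_k\le T(l+j)$ as long as at most $j$ long steps have been taken. Suppose that $J$ of the first $k$ steps are long, and put $t=T(l+J)\ge J+1$. The short steps form at most $J+1$ blocks, each of length at most $\ln t$. Thus
$$k\le J+(J+1)\ln t\le t^2\le e^t=T(l+J+1).$$
Hence $J\ge\log^*k-l-1$, which proves (ii). Convergence follows from Lemma 3(i). ∎

For general $\kappa$, one component can grow while another shrinks. What matters then is the *sign pattern* of the Newton point,
$$P_k=\{i\in Z:x_i^{(k)}+h_i^{(k)}>0\}.$$

**Theorem 2.** *Let $x^*$ be regular with $m\ge1$. There is a constant $C$ such that the following holds for every local run and every $\varepsilon\in(0,1)$. If the sequence $P_0,\dots,P_{K-1}$ changes at most $s$ times and $\|F(x^{(K)})\|>\varepsilon$, then*
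$$K\le T^{[s]}\big(C\ln(\mu_0/\varepsilon)\big).$$
*In particular, a local run with finitely many changes of sign pattern converges to $x^*$.*

**Proof of Theorem 2.** Put $\Lambda=\ln(\mu_0/\varepsilon)>1$. Multiplying the inequalities (5) gives $\sum_{k<K}\alpha_k\le C_1\Lambda$, with $C_1$ independent of the run. Choose $0=k_0\le\dots\le k_{s+1}=K$ so that $P_k$ is constant on each interval $[k_j,k_{j+1})$.

Fix one interval, let $P$ be its pattern, and consider $\Psi=\sum_{i\in P}\ln x_i$. We have $\Psi\le0$ throughout, and $\Psi\ge-m\ln\mu_{k_j}$ at the start. For $i\in P$, we have $h_i/x_i\ge-1$, so each term of $\Psi$ falls by at most $\alpha_k$ in step $k$. In a short step, the index from Lemma 3(ii) belongs to $P$, and its term rises by more than 1.

The interval therefore contains at most $m\ln\mu_{k_j}+mC_1\Lambda$ short steps. It contains at most $C_1\Lambda/a$ long steps. Hence
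$$k_{j+1}-k_j\le m\ln\mu_{k_j}+(m+1/a)C_1\Lambda.\tag{10}$$

Choose an integer $B=O(\Lambda)$ that is at least $3$, $m$, $\log^*\mu_0$ and the right side of (10) for $j=0$. Put $B_j=k_j+B$, so that $B_1\le2B$. By (9), $\mu_{k_j}\le T(B_j)$. With $t=T(B_j-1)\ge\max\{B_j,15\}$, inequality (10) gives
$$B_{j+1}\le B_j+mt+B\le2t+t^2\le e^t=T(B_j).$$
Thus $K\le B_{s+1}\le T^{[s]}(2B)$. ∎

**Remark 2.**

(i) If $m=0$ and $\eta_k\to0$, then $x(1)=x+h+O(r^2)=x^*+o(r)$ along a local run. Unit steps are eventually accepted, and convergence is superlinear, as stated in [3].

(ii) Suppose that each $h_i$ is replaced by $\max\{h_i,-x_i\}$ after Step 1. This projects $x+h$ onto the nonnegative orthant and so preserves (6), the only property of $h$ used to prove Lemma 3(ii). The proof of Theorem 2 then applies with one interval and $P=Z$. Local runs of this variant reach residual $\varepsilon$ in $O(\ln(\mu_0/\varepsilon))$ steps for every $m\ge1$.

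## 4. Worst-Case Examples

We now show that the results of Section 3 are sharp. The parameters $\theta,\tau_1,\tau_2$ are arbitrary. The first two examples use inexact directions, and the last two use exact ones.

**Example 1.** A small component can lose an exponential in one step, but backtracking allows it to recover only gradually.

**Theorem 3.** *Let $F(x)=x-x^*$, where $x^*\ge0$ and $\kappa\ge1$, and let $\eta_k=\eta\in(0,\bar\eta]$. There are local runs, starting arbitrarily close to $x^*$, such that*
$$\|x^{(k)}-x^*\|\ge\tfrac12(\eta/6)^{1+\log^*k}\|x^{(0)}-x^*\|\quad\text{for all }k.$$

**Proof of Theorem 3.** We may assume that $x_1^*=0$. Write $x=(x_1,y)$, start with $y>y^*$ close to $y^*$, and put
$$p=\|y-y^*\|,\qquad\xi=x_1/p,\qquad\gamma=\eta/3.$$
We use the two directions
$$h^\pm=\big(\pm\gamma p,\ -(1-\gamma)(y-y^*)\big).$$
Both satisfy (4) if $\xi\le\gamma$. Since $e^t\ge1+t$, both preserve $y>y^*$ and give
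$$p^+\ge\max\{\gamma,1-\alpha_k\}\,p.\tag{11}$$

No component of $h^-$ is positive, so a minus step is long by Lemma 3. Hence it gives
$$\xi^+\le(\xi/\gamma)e^{-a\gamma/\xi}\le e^{-a\gamma/\xi}.$$
In a plus step, the decrease of the residual gives $x_1e^{\alpha_k\gamma/\xi}\le2p$. For small $\xi$, this implies $\alpha_k\le(\xi/\gamma)\ln(2/\xi)\le\xi^{3/4}$. The decrease also gives
$$(x_1^+)^2\le x_1^2+p^2-(p^+)^2\le(\xi^2+2\alpha_k)p^2.$$
Thus $\xi^+\le\xi^{1/3}$ for small $\xi$. In terms of $\ell=\ln\ln(1/\xi)$, we have shown that
$$\ell^+\ge\ell-2\ \text{ in a plus step},\qquad\ell^+\ge e^\ell+\ln(a\gamma)\ \text{ in a minus step}.$$

Take a large integer $K_0$, put $K_{j+1}=\lceil e^{K_j}\rceil$, and start with $\ell\ge4K_0$. For $j=0,1,\dots$, let cycle $j$ consist of $K_j$ plus steps followed by one minus step. If the cycle starts with $\ell\ge4K_j$, then $\ell\ge2K_j$ throughout it. At its end,
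$$\ell\ge e^{2K_j}+\ln(a\gamma)\ge4K_{j+1}.$$
By induction, $\xi$ always remains small enough for the estimates above.

The lengths of the plus steps in cycle $j$ sum to at most $K_j\exp(-\frac34e^{2K_j})\le1/2$. By (11), $p\ge(\gamma/2)^{j+1}p_0$ throughout cycle $j$, where $p_0$ is the initial value of $p$. If step $k$ belongs to a cycle $j\ge1$, then $k\ge K_{j-1}\ge T(j)$, and so $j\le\log^*k$. Since $p_0\ge\frac12\|x^{(0)}-x^*\|$, the bound follows. ∎

The next two examples have the form
$$F(\xi,y)=(\xi+\phi(y),\ y-y^*),\qquad\xi\in R^2,\quad y^*\ge0,\tag{12}$$
where $\phi$ is a polynomial map with $\phi(y^*)=0$ and $J\phi(y^*)=0$. The following lemma lets us prescribe the step lengths.

**Lemma 4.** *For $F$ as in (12), there is $c\in(0,1/2]$ with the following property. Let $x=(\xi,y)>0$ with $0<p=\|y-y^*\|\le c$. Let $h$ have $y$-part $y^*-y$, let $\alpha\le c$ be an integer power of $\tau$, and write $x(\alpha)=(\xi^+,y^+)$. Suppose that*
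$$\|\xi\|+\|\xi^+\|\le c\alpha p\qquad\text{and}\qquad\xi_i^+\ge\xi_i^{1-\tau}\ \text{ for some }i\in\{1,2\}.$$
*Then backtracking with ratio $\tau$ returns $\alpha$, for any forcing term.*

**Proof of Lemma 4.** For small $c$, we have $|y_j^*-y_j|\le y_j$ for all $j$. Hence
$$y(t)-y^*=(1-t)(y-y^*)+O(t^2p)\quad\text{for }0\le t\le1.$$
It follows that $\phi(y^+)-(1-\alpha)\phi(y)=O(\alpha p^2)$, and so
$$F(x(\alpha))=(1-\alpha)F(x)+O(c\alpha p).$$
Since $p\le\|F(x)\|$, the value $\alpha$ passes (5) when $c$ is small.

For $\alpha/\tau\le t\le1$, we have $\xi_i(t)=\xi_i(\xi_i^+/\xi_i)^{t/\alpha}\ge1$. For small $c$, this gives $f_i(x(t))\ge1/2>\|F(x)\|$. Thus every earlier trial is rejected. ∎

**Example 2.** Two small components can take turns in blocking the step.

**Theorem 4.** *Let $F(x)=x-x^*$, where $x^*\ge0$ and $\kappa\ge2$. Let $\eta_k=\eta2^{-k}$ with $\eta\in(0,1)$, and use backtracking with ratio $\tau$. Every neighborhood of $x^*$ contains:*

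*(i) a run that converges to a point other than $x^*$;*

*(ii) for any given sequence $\varepsilon_k\to0$, a run that converges to $x^*$ and satisfies $\|x^{(k)}-x^*\|\ge\varepsilon_k$ for all large $k$.*

**Proof of Theorem 4.** After reordering coordinates, $F$ has the form (12) with $\phi=0$. Fix a power $\bar\alpha\le c$ of $\tau$ and any sequence $\alpha_k\in\{\bar\alpha,\bar\alpha\tau^k\}$. Start from $y^{(0)}>y^*$ close to $y^*$, and update $y$ with direction $y^*-y$ and these step lengths. Since $1-t\le e^{-t}\le1-t/2$ on $[0,1]$, the vectors $y^{(k)}>y^*$ decrease, and $p_k=\|y^{(k)}-y^*\|$ satisfies
$$(1-\alpha_k)p_k\le p_{k+1}\le(1-\alpha_k/2)p_k.\tag{13}$$
In particular, $\alpha_kp_k\ge\bar\alpha p_0(\tau/2)^k$.

For a small $b>0$, put $b_k=b(\tau/8)^k$. For $i=1,2$, define
$$\xi_i^{(k)}=\begin{cases}b_k,&k+i\text{ even},\\ b_{k+1}^{1/(1-\tau)},&k+i\text{ odd},\end{cases}\qquad h_i^{(k)}=\frac{\xi_i^{(k)}}{\alpha_k}\ln\frac{\xi_i^{(k+1)}}{\xi_i^{(k)}}.$$
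These values obey the update (2). Moreover,
$$\frac{\|h^{(k)}+F(x^{(k)})\|}{\|F(x^{(k)})\|}\le\frac{2b_k}{\alpha_kp_k}\Big(1+\frac{\ln(1/b_{k+2})}{1-\tau}\Big)=O\big(b\,4^{-k}(k+\ln(1/b))\big).$$
For small $b$, this is at most $\eta2^{-k}$ for all $k$, so (4) holds. The first hypothesis of Lemma 4 also holds for small $b$. The second holds with equality when $k+i$ is odd. We have therefore constructed a run with the prescribed step lengths.

Put $\Pi=\prod_{k\ge0}(1-\bar\alpha\tau^k)>0$. If $\alpha_k=\bar\alpha\tau^k$ for all $k$, then $p_k\ge\Pi p_0$, which proves (i).

For (ii), choose $k_1<k_2<\cdots$ so that $\varepsilon_k\le2^{-j}\Pi p_0$ for $k\ge k_j$. Take $\alpha_k=\bar\alpha$ at these indices and $\alpha_k=\bar\alpha\tau^k$ elsewhere. By (13), $p_k\to0$, while $p_k\ge2^{-j}\Pi p_0\ge\varepsilon_k$ for $k_j<k\le k_{j+1}$. ∎

**Example 3.** A single polynomial system can produce the same alternation without any inexactness. We arrange for the even and odd iterates to lie on two different curves, so that a polynomial can detect the parity of $k$.

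**Theorem 5.** *For every ratio $\tau$, there is a polynomial map $F:R^5\to R^5$ with a polynomial inverse and with zero $x^*=(0,0,0,0,1)$ such that:*

*(i) Newton's method reaches $x^*$ from every point in at most two steps.*

*(ii) Every neighborhood of $x^*$ contains a positive point from which Algorithm 1, with exact directions and backtracking ratio $\tau$, converges to a non-solution. Along this run, $x^{(k)}+h^{(k)}\to x^*$.*

**Proof of Theorem 5.** We use (12) with $y=(u,w,v)$ and $y^*=(0,0,1)$. The Newton point at $(\xi,y)$ is $(D(y),y^*)$, where
$$D(y)=J\phi(y)(y-y^*)-\phi(y).$$
Since $D(y^*)=0$, this proves (i). Every polynomial map $D:R^3\to R^2$ that vanishes to second order at $y^*$ arises in this way. To obtain $\phi$, divide the part of $D$ that is homogeneous of degree $j$ in $y-y^*$ by $j-1$. It remains to choose $D$.

*Step lengths.* Put
$$\alpha_k=\tau^{\lfloor k/2\rfloor},\qquad t_k=\sum_{j\ge k}\alpha_j,\qquad\zeta_k=e^{t_k}-1.$$
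Then $\alpha_{k+1}\asymp\alpha_k\asymp t_k\asymp\zeta_k$. Let $\iota\in\{0,1\}$ denote the parity of $k$. Summing geometric series gives $\sum_{j\ge k}\alpha_j^2=\nu_\iota t_k^2$, where
$$\nu_0=\frac{1-\tau}{2(1+\tau)}<\nu_1=\frac{(1-\tau)(1+\tau^2)}{(1+\tau)^3}.$$

*The sequence $y^{(k)}$.* Fix $\sigma\in(0,c/2)$ once $c$ is known; until then, $\sigma$ is any number in $(0,1)$. Implied constants may depend on $\sigma$. The sequences $u_k=\sigma e^{t_k}$ and $w_k=\sigma^2e^{t_k}$ obey the exact update. The update of $v$ is
$$v_{k+1}=\Phi(v_k,\alpha_k),\qquad\Phi(v,\alpha)=v\,e^{\alpha(1/v-1)}.$$
For $v\ge1$, we have $(1-\alpha)(v-1)\le\Phi(v,\alpha)-1\le v-1$. Start at an index $k_0$ with $t_{k_0}\le1/2$. Then $v_k$ converges uniformly with respect to $v_{k_0}\in[1,3]$. The limit equals 1 for $v_{k_0}=1$ and is at least 2 for $v_{k_0}=3$. We can therefore choose $v_{k_0}$ so that $v_k\to1+\sigma$.

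*Expansion of $v_k$.* Fix an integer $M\ge4/(1-\tau)$. We claim that there are fixed polynomials $Q_0,Q_1$ in $\zeta$, $\sigma$ and $1/(1+\sigma)$ such that, for every $\sigma$,
$$v_k=Q_\iota(\zeta_k,\sigma)+O(\zeta_k^{M+1}).\tag{14}$$
To see this, solve
$$G(\tau z)=\Phi(\Phi(G(z),z),z)$$
for a formal series $G=\sum_jc_jz^j$ with $c_0=1+\sigma$. Comparing coefficients expresses $(\tau^j-1)c_j$ as a polynomial in $c_0^{\pm1},c_1,\dots,c_{j-1}$. Hence each $c_j$ is a Laurent polynomial in $1+\sigma$.

Let $G_M$ be the truncation of $G$ at degree $M$. The errors $E_j=v_{2j}-G_M(\tau^j)$ tend to zero and satisfy
$$E_{j+1}=(1+O(\tau^j))E_j+O(\tau^{j(M+1)}).$$
Summing backwards from infinity gives $E_j=O(\tau^{j(M+1)})$. The relation $v_{2j+1}=\Phi(v_{2j},\tau^j)$ gives a similar expansion at odd indices. On each parity class, $\tau^{\lfloor k/2\rfloor}$ is a fixed multiple of $\ln(1+\zeta_k)$. Substituting this and truncating proves (14).

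The two expansions differ at second order. Indeed,
$$\ln\frac{v_{k+1}-1}{v_k-1}=-\alpha_k-\frac{\alpha_k^2}{2v_k}+O(\alpha_k^3).$$
Summing from $k$ to infinity and comparing with (14) gives
$$Q_\iota(\zeta,\sigma)=1+\sigma+\sigma\zeta+\frac{\sigma\nu_\iota}{2(1+\sigma)}\zeta^2+O(\zeta^3).\tag{15}$$

*The polynomial $D$.* Along each of these sequences, $\sigma=w_k/u_k$ and $\zeta_k=u_k^2/w_k-1$. Substitute $\sigma=w/u$ and $\zeta=u^2/w-1$ in
$$D_1=[uw(u+w)]^{M'}(Q_0-v+\zeta^M),\qquad D_2=[uw(u+w)]^{M'}(v-Q_1+\zeta^M).$$
For a large integer $M'$, these are polynomials in $(u,w,v)$ that vanish to second order at $y^*$. They do not depend on the chosen value of $\sigma$. This fixes $F$ and the constant $c$ of Lemma 4, and we now take $\sigma<c/2$.

By (14) and (15), for even $k$,
$$D_1(y^{(k)})\asymp\alpha_k^M,\qquad-D_2(y^{(k)})\asymp\alpha_k^2.$$
For odd $k$, the same holds with $D_1$ and $D_2$ interchanged.

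*The sequence $\xi^{(k)}$.* We use the interval-covering argument of one-dimensional dynamics [13]. Fix $i\in\{1,2\}$ and put $g_k=\alpha_kD_i(y^{(k)})$. The update of $\xi_i$ is
$$\psi_k(t)=t\exp(-\alpha_k+g_k/t).$$
Let $I_k=[\alpha_k|g_k|,|g_k|]$. For large $k$, there are two cases.

- If $g_k>0$, then $\psi_k(g_k)\le eg_k=O(\alpha_k^{M+1})$ lies below $\min I_{k+1}\asymp\alpha_k^4$. At the other endpoint, $\psi_k(\alpha_kg_k)\ge\alpha_kg_ke^{1/\alpha_k-1}>1$.
- If $g_k<0$, then $\psi_k(|g_k|)\ge e^{-2}|g_k|\asymp\alpha_k^3$ lies above $\max I_{k+1}\asymp\alpha_k^{M+1}$. At the other endpoint, $\psi_k(\alpha_k|g_k|)\le e^{-1/\alpha_k}$ lies below $\min I_{k+1}\asymp\alpha_k^{M+2}$.

Thus $\psi_k(I_k)\supset I_{k+1}$ for all large $k$. By intersecting nested compact sets of initial values, we obtain an orbit with $\xi_i^{(k)}\in I_k$ for all large $k$.

*Verification.* For large $k$, we have $\sigma\le\|y^{(k)}-y^*\|\le2\sigma$ and $\|\xi^{(k)}\|=O(\alpha_k^3)$. For the index $i$ with $g_k>0$, the value $\xi_i^{(k+1)}$ is at least a constant multiple of $\alpha_k^4$, whereas
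$$(\xi_i^{(k)})^{1-\tau}=O\big(\alpha_k^{(M+1)(1-\tau)}\big)=o(\alpha_k^4).$$
By Lemma 4, a tail of $(\xi^{(k)},y^{(k)})$ is a run with exact directions. It converges to $(0,0,\sigma,\sigma^2,1+\sigma)\ne x^*$, and its Newton points $(D(y^{(k)}),y^*)$ converge to $x^*$. Since $\sigma$ can be arbitrarily small, (ii) follows. ∎

**Example 4.** For $s\ge1$, consider the following system in the unknowns $(\xi_1,\dots,\xi_s,y,z)$:
$$f_i=\xi_i+y-|y^2-6^{-i}z|\quad(1\le i\le s),\qquad f_{s+1}=y,\qquad f_{s+2}=z.\tag{16}$$
The map $F$ is a piecewise quadratic homeomorphism. All matrices in its B-differential are triangular with unit diagonal, so its only zero $x^*=0$ is regular. The generalized Newton method reaches it in at most two steps.

**Theorem 6.** *Fix $s\ge1$ and let $\delta>0$ be small enough. Apply Algorithm 1 to (16), with exact directions and $\eta_k\le\bar\eta$, from any point with*
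$$\delta\le y\le2\delta,\qquad z=\delta^2y,\qquad0<\xi_s\le\dots\le\xi_1\le\delta^4.$$
*For all admissible backtracking choices, the sign pattern changes exactly $s$ times and the run converges to $0$. It needs at least $T^{[s]}(\ln(1/\delta)-2)$ iterations to reach $\|F(x)\|\le\delta^3$.*

For $\xi_1=\dots=\xi_s=\delta^4$, Theorem 2 bounds the same count by $1+T^{[s]}(7C\ln(1/\delta))$. Theorem 2 is therefore sharp up to the constant in its innermost argument. As $\delta$ varies, the starting points in Theorem 6 fill a set with nonempty interior.

**Proof of Theorem 6.** The run is local by Remark 1. The exact direction is
$$h_y=-y,\qquad h_z=-z,\qquad h_i=-\xi_i-\chi_iy^2,$$
where $\chi_i=\pm1$ is the sign of $y^2-6^{-i}z$. Either sign may be used at a kink. Since $y$ and $z$ are both multiplied by $e^{-\alpha_k}$, the relation $z=\delta^2y$ persists. Thus $\chi_i$ is the sign of $y-6^{-i}\delta^2$, and it changes at most once. By Theorem 2, the run converges.

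Put $k_0=0$. For $1\le i\le s$, let $k_i$ be the first index with $\chi_i=-1$. Let $k_{s+1}$ be the first index with $y_k\le6^{-s-1}\delta^2$. Then
$$6^{-i}\delta^2/e\le y_{k_i}\le6^{-i}\delta^2\qquad(1\le i\le s+1).$$
Hence these indices are distinct, the pattern changes exactly $s$ times, and $y_{k_i}\ge2y_{k_{i+1}}$. For small $\delta$, we also have $ay_k>\delta^3$ for $k\le k_{s+1}$.

Call $[k_i,k_{i+1})$ *phase* $i$, and let $K_i$ be its length. Since $\alpha_k\le1$, we have $K_0\ge\Lambda:=\ln(1/\delta)$. The ratios $W_i=\xi_i/y$ satisfy
$$W_i^+=W_i\exp(-\chi_i\alpha_ky/W_i).\tag{17}$$
Thus $W_i$ decreases before phase $i$ and increases afterwards. For $\chi_i=1$, the right side of (17) is increasing in $W_i$. By induction on $k$,
$$W_l\le\delta^3\quad\text{and}\quad W_l\le W_j\ \text{ for all }j<l,\qquad\text{as long as }k\le k_l.$$

*Collapse.* Consider a phase $i<s$, and let $w\le\delta^3$ be the value of $W_{i+1}$ at its start. Throughout the phase, $W_j\ge w$ for $j\le i$. A long step has $\alpha_ky\ge ay>w$. In a short step, Lemma 3 gives $\alpha_kh_j>\xi_j$ for some $j\le i$, because no other component of $h$ can be positive. Then $\alpha_ky>W_j\ge w$ again.

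By (17), the ratio $R=w/W_{i+1}$ satisfies $R^+\ge Re^R$. It starts at 1, so
$$W_{i+1}\le\delta^3/T(K_i)\quad\text{at }k=k_{i+1}.\tag{18}$$

*Recovery.* Consider a phase $i$ with $1\le i\le s$. By (17),
$$W_i^+\ge W_i+\alpha_ky\ge W_i+y-y^+.$$
At the end of the phase, therefore, $W_i\ge y_{k_i}-y_{k_{i+1}}>\delta^3$. By (18), $W_i$ grows during the phase by a factor of at least $T(K_{i-1})$.

We now bound its growth in one step. For small $\delta$, along the relevant part of the ray $z=\delta^2y$, the function $y-|y^2-6^{-j}z|$ is at least $y/2$ and is 2-Lipschitz in $y$. Also $\xi_j^+\ge\xi_j+\alpha_kh_j$. Hence, for $j\le s$,
$$f_j^+-f_j\ge-\alpha_k(\xi_j+3y)\ge-6\alpha_kf_j.$$
The bound $f_j^+-f_j\ge-6\alpha_kf_j$ also holds for the last two components, and all $f_j$ are positive.

Since $\|F^+\|\le\|F\|\le1$, we have $\sum_jf_j(f_j^+-f_j)\le0$. It follows that $f_i(f_i^+-f_i)\le6\alpha_k$. Using $f_i\ge y/2$, we obtain $\xi_i^+-\xi_i\le14\alpha_k/y$. Consequently,
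$$W_i^+-W_i=\frac{e^{\alpha_k}(\xi_i^+-\xi_i)+(e^{\alpha_k}-1)\xi_i}{y}\le\frac{41\alpha_k}{y^2}.$$
With $\lambda=\alpha_ky/W_i$ and $y\le1/41$, this gives
$$e^{\lambda/2}\le\frac{e^\lambda-1}{\lambda}\le\frac{41}{y^3}\le y^{-4}.$$
Therefore
$$\ln(W_i^+/W_i)=\lambda\le8\ln(1/y)\le24\Lambda.\tag{19}$$

*Counting.* Comparing the total growth with (19) yields $24\Lambda K_i\ge T(K_{i-1}-1)$. For all large integers $K$,
$$\frac{T(K-1)}{24K}\ge T(K-2)+2\ge K.$$
By induction, $K_i\ge\Lambda$ and $K_i-2\ge T(K_{i-1}-2)$. Hence $K_s\ge T^{[s]}(\Lambda-2)$. Finally, $\|F(x^{(k)})\|\ge y_k>\delta^3$ for all $k\le k_{s+1}$. ∎

**Remark 3.** The delay appears with ordinary data. Take $s=1$, exact directions, and the parameters used in [3]: $\theta=0.999$, $\eta_k=0.5$, $\tau=0.5$ and tolerance $10^{-7}$. Start at $(10^{-5},10^{-2},10^{-6})$.

Phase 0 consists of seven unit steps. They pass (5) because $\|F\|/y$ stays in $[1.40,1.42]$. The ratio $R=y^2/\xi_1$ starts at 10 and obeys $R^+=Re^{R-1}$, so it ends above $T(8)$. In phase 1, $W_1$ must grow from below $10^{-5}/T(8)$ to above $10^{-6}$, while $y>10^{-6}$. The derivation of (19) bounds each growth factor by $10^{48}$.

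Reaching the tolerance therefore takes more than $T(6)$ iterations. For comparison, $T(4)>10^{10^6}$. In double precision, $\xi_1$ would instead underflow to zero in the second step.

## 5. Conclusions

Near a regular solution, the worst case of the inexact exponential method is governed by $\kappa=\min\{m,n-1\}$. Convergence of all local runs is guaranteed exactly when $\kappa\le1$, and for $\kappa=1$ the sharp rate is $\exp(-\Theta(\log^*k))$. In any dimension, $s$ changes in the sign pattern of the Newton point cost at most an $s$-fold tower, and this cost is attained in dimension $s+2$ with exact directions. The examples also show that Theorems 1 and 2 of [3] do not hold as stated.

Two limits of the lower bounds should be kept in mind. Theorems 3 and 4 use specially chosen inexact directions. Theorem 5 provides particular starting points, and we do not know whether local stalling with exact directions can occur on a set of positive measure. For implementations, Remark 2(ii) shows that bounding each ratio $h_i/x_i$ below by $-1$ restores R-linear convergence of local runs.

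## References

1. Chen, J.; Li, W. On new exponential quadratically convergent iterative formulae. *Appl. Math. Comput.* **2006**, *180*, 242–246.
2. Śmietański, M.J. On a new exponential iterative method for solving nonsmooth equations. *Numer. Linear Algebra Appl.* **2019**, e2255.
3. Śmietański, M.J. Some inexact version of the iterative exponential method for solving nonsmooth equations. *Algorithms* **2023**, *16*, 27.
4. Eisenstat, S.C.; Walker, H.F. Globally convergent inexact Newton methods. *SIAM J. Optim.* **1994**, *4*, 393–422.
5. Burachik, R.S.; Caldwell, B.I.; Kaya, C.Y. A generalized multivariable Newton method. arXiv:2103.14774.
6. Bortoloti, M.A.A.; Fernandes, T.A.; Ferreira, O.P.; Yuan, J. Damped Newton's method on Riemannian manifolds. arXiv:1803.05126.
7. Wächter, A.; Biegler, L.T. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.* **2000**, *88*, 565–574.
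8. Chen, H.; Li, J.; So, A.M.-C. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.
9. Li, G.; Wei, Y.; Chi, Y.; Chen, Y. Softmax policy gradient methods can take exponential time to converge. *Math. Program.* **2023**, *201*, 707–802.
10. Mascarenhas, W.F. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* **2004**, *99*, 49–61.
11. Clarke, F.H. *Optimization and Nonsmooth Analysis*; SIAM: Philadelphia, PA, USA, 1990.
12. Qi, L. Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.* **1993**, *18*, 227–244.
13. Li, T.-Y.; Yorke, J.A. Period three implies chaos. *Amer. Math. Monthly* **1975**, *82*, 985–992.
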